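\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}

\title{The Poisson Channel with Noncausal Side Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A short proof is given of a theorem of Bross, Lapidoth, and Wang:
  adversarial spurious counts of bounded rate do not reduce the random
  coding capacity of the peak-limited, infinite-bandwidth Poisson
  channel, provided that the transmitter knows their times in advance.
  The proof uses a code of Li and Anantharam, with weights chosen so
  that the spurious counts cancel from the error analysis. It needs
  neither a training phase nor large-deviation estimates. In the same
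  model, the bound on the number of spurious counts is then shown to be
  unnecessary.
\end{abstract}

\section{Introduction}

A transmitter that has channel-state information (CSI) can sometimes
neutralize a disturbance that the receiver cannot identify. For discrete
memoryless channels whose states are independent and identically
distributed (i.i.d.), Shannon \cite{shannon58} determined the capacity
with \emph{causal} CSI, and Gel'fand and Pinsker \cite{gp80} the
capacity with \emph{noncausal} CSI. The latter is the largest value of
\begin{equation}\label{eq:gp}
  I(U;Y)-I(U;S),
\end{equation}
where $S$ is the state, $Y$ is the output, and $U$ is an auxiliary
variable chosen together with the input. Classical examples include
memories with defects, treated by Kuznetsov and Tsybakov \cite{kt74} and
by Heegard and El Gamal \cite{he83}, and Costa's Gaussian channel with
known interference \cite{costa83}.

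Bross, Lapidoth, and Wang \cite{blw09} studied a continuous-time Poisson
channel into whose output an adversary inserts, on average, at most
$\nu$ counts per second. Their main theorem says that, with noncausal
CSI and random codes, these counts cost no capacity. Their proof uses
binning, and the bin size must match the number of time-slots that the
adversary hits. This number is therefore sent first, in a training phase
that relies on the coding theorem for constrained arbitrarily varying
channels \cite{cn88}. Three error events are then analyzed, two of them
by Sanov's theorem. The number of spurious counts disappears only at the
end, when one rate constraint is subtracted from another as in
\eqref{eq:gp}. Lapidoth, Mal\"ar, and Wang \cite{lmw11} likewise announce
a count and then bin in the dual source-coding problem.

A different route to \eqref{eq:gp} was found by Li and Anantharam
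\cite[Theorem~2]{la21}, who built on the Poisson functional
representation of Li and El Gamal \cite{le18}. Their encoder and decoder
use shared randomness to sample from $P_{U|S}$ and $P_{U|Y}$,
respectively, so no bin size is chosen. That theorem assumes a known
state law, from which the decoder is computed. The Poisson matching
lemma behind it \cite[Lemma~2]{la21} also permits a mismatched decoder,
a freedom that Liu and Li \cite{ll26} use against unknown attack
channels.

Here we prove the theorem of \cite{blw09} with the finite-alphabet form
of Li and Anantharam's code. What we add is the observation that, on this
channel, one family of product distributions serves both ends for all
admissible states. The encoder gives a word one weight factor for each
slot with a spurious count, and the decoder gives it the same factor for
each slot with any count. The error analysis involves only the ratio of
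these weights, from which the spurious counts cancel. The receiver thus
has no need to learn their number. What remains is an integral, a union
bound, and Chebyshev's inequality. The only coding theorem we quote is
the capacity of the Poisson channel without states; in particular, we do
not invoke the Poisson matching lemma.

The resulting error bound does not depend on the adversary's budget.
This lets us drop the constraint on the adversary, and also the moment
condition in the result of \cite{blw09} on deterministic codes and random
spurious counts. Both extensions use the unlimited bandwidth of the
model.

Section~\ref{sec:prelim} fixes notation for the channel without states.
Section~\ref{sub:random} contains the short proof, and
Section~\ref{sub:deter} treats random spurious counts.

\section{Preliminary: the Channel without States}\label{sec:prelim}

Fix a peak power $A>0$ and a dark current $\lambda\ge 0$. An input is a
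measurable signal satisfying $0\le x(t)\le A$. It produces a Poisson
counting process $Z(\cdot)$ of intensity $x(t)+\lambda$, with $Z(0)=0$.
By the results of Kabanov \cite{kabanov78} and Davis \cite{davis80} (see
also Wyner \cite{wyner88}), the capacity of this channel in bits per
second is
\begin{multline}\label{eq:capacity}
  C(A,\lambda)=\max_{0<p<1}\big\{p(A+\lambda)\log(A+\lambda)\\
  +(1-p)\lambda\log\lambda-(pA+\lambda)\log(pA+\lambda)\big\},
\end{multline}
where logarithms are binary and $0\log 0=0$.

We abbreviate $C(A,\lambda)$ to $C$ and fix a maximizing $p$. Let
$P(1)=p$ and $P(0)=1-p$, and for $b\in\{0,1\}$ put
\begin{equation*}
  a_b=bA+\lambda,\qquad w(b)=\frac{a_b}{pA+\lambda}.
\end{equation*}
We shall use the two identities
\begin{align}
  \sum_b P(b)\,w(b)&=1,\label{eq:norm}\\
  \sum_b P(b)\,a_b\log w(b)&=C,\label{eq:drift}
\end{align}
the second of which is a rearrangement of \eqref{eq:capacity}.

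\section{Noncausal CSI}

\subsection{Random Codes against an Adversary}\label{sub:random}

A \emph{counting signal} is a nondecreasing, integer-valued function
$s(\cdot)$ with $s(0)=0$. The adversary selects such a signal and shows
it to the transmitter alone before transmission. The receiver observes
\begin{equation}\label{eq:model}
  Y(t)=Z(t)+s(t),\qquad 0\le t\le T,
\end{equation}
with $Z(\cdot)$ as in Section~\ref{sec:prelim}.

A deterministic $(T,R)$ code has $\lceil 2^{RT}\rceil$ equally likely
messages. Its encoder computes an input from the message and $s(\cdot)$,
and its decoder estimates the message from $Y(\cdot)$. A \emph{random
code} is a deterministic code drawn at random, the draw being known to
both ends and hidden from the adversary. The \emph{random coding
capacity} is the supremum of the rates at which random codes can make
the error probability tend to zero as $T\to\infty$, uniformly over the
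admissible signals $s(\cdot)$.

The first assertion below is \cite[Theorem~1]{blw09}.

\begin{thm}\label{thm:main}
  Let $A>0$, $\lambda\ge0$, and $\nu>0$. With noncausal CSI at the
  transmitter and under the constraint $s(T)\le\nu T$, the channel
  \eqref{eq:model} has random coding capacity $C(A,\lambda)$.

  Moreover, for each $0<R<C(A,\lambda)$ there is a constant
  $c=c(A,\lambda,R)$ with the following property. For every $T\ge1$ and
  every budget $k\ge0$, some random $(T,R)$ code has error probability
  at most $c/T$ for all messages and all counting signals with
  $s(T)\le k$.
\end{thm}

\begin{IEEEproof}
  For the converse, take $s(\cdot)\equiv0$. Some realization of a random
  code then does at least as well as the average, and it is a code for
  the channel of Section~\ref{sec:prelim}. So no rate above $C$ is
  achievable. It remains to prove the second assertion, whose case
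  $k=\nu T$ is the direct part of the first.

  Cut $(0,T]$ into $n=\lceil T(T+k)\rceil$ slots of length $\Delta=T/n$.
  Let $\cS$ be the set of slots containing a spurious count, and $\cY$
  the set of slots containing any count. Then
  \begin{equation}\label{eq:slots}
    \cS\subseteq\cY,\qquad |\cS|\Delta\le1,\qquad T\Delta\le1.
  \end{equation}
  For a set $\cB$ of slots and a word $\bx\in\{0,1\}^n$ define
  \begin{equation*}
    Q_{\cB}(\bx)=\prod_{j=1}^nP(x_j)\prod_{j\in\cB}w(x_j).
  \end{equation*}
  By \eqref{eq:norm}, each $Q_{\cB}$ is a probability distribution, under
  which the symbols outside $\cB$ are i.i.d.\ according to $P$. The code
  is as follows.\footnote{Ties are broken by a fixed rule. If
  $\lambda=0$, a quotient with zero denominator is read as $+\infty$. In
  that case every slot in $\cY\setminus\cS$ almost surely has input $A$,
  so the factor $w(0)=0$ does not occur in \eqref{eq:L}.}
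  \begin{itemize}
  \item \textbf{Codebook:} Draw independent exponential variables
    $G(m,\bx)$ of mean one, one for each message $m$ and each word
    $\bx\in\{0,1\}^n$.
  \item \textbf{Encoder:} Given $m$, let $\bX$ be the word minimizing
    $G(m,\bx)/Q_{\cS}(\bx)$. Hold the input at $AX_j$ during slot~$j$.
  \item \textbf{Decoder:} Find the pair $(m',\bx)$ minimizing the score
    $G(m',\bx)/Q_{\cY}(\bx)$, and output $m'$.
  \end{itemize}

  Fix $m$ and $s(\cdot)$, and let $\tau$ be the minimum attained by the
  encoder. The quotients that it compares are independent exponentials
  whose rates $Q_{\cS}(\bx)$ sum to one, so
  \begin{equation*}
    \Pr[\bX=\bx,\,\tau>t]=\int_t^\infty Q_{\cS}(\bx)e^{-u}\,du
    =Q_{\cS}(\bx)e^{-t}
  \end{equation*}
  for $t\ge0$. Thus $\bX$ has law $Q_{\cS}$, and $\E[\tau]=1$.

  At the decoder, the pair $(m,\bX)$ has score $\tau/L$, where
  \begin{equation}\label{eq:L}
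    L=\frac{Q_{\cY}(\bX)}{Q_{\cS}(\bX)}
     =\prod_{j\in\cY\setminus\cS}w(X_j).
  \end{equation}
  This is where the spurious counts cancel. An error requires a pair
  with $m'\ne m$ whose score is at most $\tau/L$. The variables
  $G(m',\bx)$ with $m'\ne m$ play no part in the transmission, so they
  are independent of $(\tau,\bX,\cY)$. Since $\Pr[G(m',\bx)\le u]\le u$
  for $u\ge0$, the union bound gives
  \begin{equation*}
    \Pr[\text{error}\mid\tau,\bX,\cY]
    \le\sum_{m'\ne m}\sum_{\bx}Q_{\cY}(\bx)\frac{\tau}{L}
    \le 2^{RT}\frac{\tau}{L}.
  \end{equation*}
  Put $\gamma=(R+C)/2$. Using this bound when $L\ge2^{\gamma T}$, and
  recalling that $\E[\tau]=1$, we obtain
  \begin{equation}\label{eq:bound}
    \Pr[\text{error}]\le\Pr[\log L<\gamma T]+2^{-(\gamma-R)T}.
  \end{equation}

  Finally, $\log L=\sum_{j\notin\cS}V_j$, where $V_j=\log w(X_j)$ if
  slot $j$ contains a count and $V_j=0$ otherwise. These terms are
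  i.i.d., because the symbols outside $\cS$ are i.i.d.\ and $Z(\cdot)$
  has independent increments given the input. For $r=1,2$,
  \begin{equation*}
    \E[V_j^r]=\sum_{b:\,a_b>0}P(b)\big(1-e^{-a_b\Delta}\big)
    \big(\log w(b)\big)^r.
  \end{equation*}
  Hence, by \eqref{eq:drift}, $\E[V_j]=C\Delta+O(\Delta^2)$ and
  $\E[V_j^2]=O(\Delta)$, with implied constants depending only on $A$
  and $\lambda$. By \eqref{eq:slots}, the number of terms lies between
  $(T-1)/\Delta$ and $T/\Delta$, and $T\Delta\le 1$. So $\log L$ has
  mean $CT+O(1)$ and variance $O(T)$. As $R<\gamma<C$, Chebyshev's
  inequality shows that the right-hand side of \eqref{eq:bound} is at
  most $c/T$, with $c$ depending only on $A$, $\lambda$, and~$R$.
\end{IEEEproof}

The on--off slots above are Wyner's \cite{wyner88}, and the threshold
step in \eqref{eq:bound} is Shannon's \cite{shannon57}. The law
$P(b)w(b)$ on the slots in $\cS$ is the one that the encoder of
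\cite{blw09} aims for when it searches a bin.

The budget entered the proof only through the slot length. The two ends
can agree on a sufficient budget without communicating, by the familiar
device of rounding with a shared random offset.

\begin{cor}\label{cor:free}
  Let $A$, $\lambda$, $R$, and $c$ be as in Theorem~\ref{thm:main}. For
  every $T\ge1$, some random $(T,R)$ code with noncausal CSI has error
  probability at most $(c+A+\lambda)/T$ for all messages and \emph{all}
  counting signals.
\end{cor}

\begin{IEEEproof}
  Draw a code as in Theorem~\ref{thm:main} for each of the budgets
  $0,T^2,2T^2,\dots$. Independently draw $U$ uniformly from $[0,1]$, and
  let
  \begin{equation*}
    K(z)=T^2\big\lceil U+z/T^2\big\rceil.
  \end{equation*}
  The transmitter uses the code for the budget $K(s(T))$, and the
  receiver the code for $K(Y(T))$. Since $K(s(T))\ge s(T)$, conditioning
  on $U$ shows that the decoder belonging to the transmitter's code errs
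  with probability at most $c/T$.

  It remains to bound the probability that the two budgets differ.
  Realize $Z(\cdot)$ by thinning a Poisson process of intensity
  $A+\lambda$ that is independent of $U$ and of the codes. If this
  process has $N$ points in $(0,T]$, then $0\le Y(T)-s(T)\le N$. The
  budgets can therefore differ only if the interval of length $N/T^2$
  starting at $U+s(T)/T^2$ contains an integer. Because $U$ is uniform
  and independent of $N$, this has probability at most
  $\E[N]/T^2=(A+\lambda)/T$.
\end{IEEEproof}

\subsection{Deterministic Codes against Random Counts}\label{sub:deter}

Now replace $s(\cdot)$ in \eqref{eq:model} by a random counting signal
$S(\cdot)$ that is independent of the message. Given the message and
$S(\cdot)$, the process $Z(\cdot)$ is again Poisson of intensity
$x(t)+\lambda$. Codes must be deterministic but may depend on the law of
$S(\cdot)$, and their error probability is averaged over the message and
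$S(\cdot)$. The next result was proved in \cite[Theorem~2]{blw09} under
the additional assumption that $\limsup_{t\to\infty}\E[S(t)]/t<\infty$.

\begin{thm}
  Let $A>0$ and $\lambda\ge0$, and let $S(\cdot)$ be any random counting
  signal as above, with its law known to both ends. If the transmitter
  knows $S(\cdot)$ noncausally, then the capacity with deterministic
  codes is $C(A,\lambda)$.
\end{thm}

\begin{IEEEproof}
  If a code has average error probability $\epsilon$, then its error
  probability is at most $\epsilon$ for some realization $s(\cdot)$.
  Build this realization into the encoder, and let the receiver add it
  to $Z(\cdot)$ before decoding. This yields a code with error
  probability at most $\epsilon$ for the channel of
  Section~\ref{sec:prelim}, so the capacity is at most $C$.

  For $0<R<C$, average the bound of Corollary~\ref{cor:free} over the
  message and $S(\cdot)$. By Fubini's theorem, some realization of the
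  random code has average error probability at most $(c+A+\lambda)/T$.
  Hence $R$ is achievable.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{shannon58}
C.~E. Shannon, ``Channels with side information at the transmitter,''
\emph{IBM J. Res. Develop.}, vol.~2, pp.~289--293, 1958.

\bibitem{gp80}
S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random
parameters,'' \emph{Probl. Control Inform. Theory}, vol.~9, pp.~19--31,
1980.

\bibitem{kt74}
A.~V. Kuznetsov and B.~S. Tsybakov, ``Coding in a memory with defective
cells,'' \emph{Probl. Peredachi Inform.}, vol.~10, no.~2, pp.~52--60,
1974.

\bibitem{he83}
C.~Heegard and A.~El~Gamal, ``On the capacity of computer memory with
defects,'' \emph{IEEE Trans. Inform. Theory}, vol.~29, pp.~731--739,
1983.

\bibitem{costa83}
M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inform.
Theory}, vol.~29, pp.~439--441, 1983.

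\bibitem{blw09}
S.~Bross, A.~Lapidoth, and L.~Wang, ``The Poisson channel with side
information,'' in \emph{Proc. 47th Allerton Conf. Commun., Control,
Comput.}, 2009, arXiv:0906.4643.

\bibitem{cn88}
I.~Csisz\'ar and P.~Narayan, ``Arbitrarily varying channels with
constrained inputs and states,'' \emph{IEEE Trans. Inform. Theory},
vol.~34, pp.~27--34, 1988.

\bibitem{lmw11}
A.~Lapidoth, A.~Mal\"ar, and L.~Wang, ``Covering point patterns,'' 2011,
arXiv:1102.3080.

\bibitem{la21}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' \emph{IEEE Trans.
Inform. Theory}, vol.~67, pp.~2624--2651, 2021. Results are numbered as
in arXiv:1812.03616.

\bibitem{le18}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' \emph{IEEE Trans. Inform. Theory},
vol.~64, pp.~6967--6978, 2018.

\bibitem{ll26}
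Y.~Liu and C.~T. Li, ``One-shot information hiding and compound wiretap
channels,'' 2026, arXiv:2609.22439.

\bibitem{kabanov78}
Y.~Kabanov, ``The capacity of a channel of the Poisson type,''
\emph{Theory Probab. Appl.}, vol.~23, pp.~143--147, 1978.

\bibitem{davis80}
M.~H.~A. Davis, ``Capacity and cutoff rate for Poisson-type channels,''
\emph{IEEE Trans. Inform. Theory}, vol.~26, pp.~710--715, 1980.

\bibitem{wyner88}
A.~D. Wyner, ``Capacity and error exponent for the direct detection
photon channel, Parts I and II,'' \emph{IEEE Trans. Inform. Theory},
vol.~34, pp.~1449--1471, 1988.

\bibitem{shannon57}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,''
\emph{Inform. Control}, vol.~1, pp.~6--25, 1957.

\end{thebibliography}

\end{document}
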